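\documentclass[preprint,10pt]{elsarticle}
\usepackage{amsmath,amssymb,amsthm,stmaryrd}

\newcommand{\bs}[1]{\boldsymbol{#1}}
\newcommand{\bP}{\boldsymbol{\mathcal P}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\diag}{diag}
\theoremstyle{plain}
\newtheorem{thm}{Theorem}
\newtheorem{prop}{Proposition}
\newtheorem{lem}{Lemma}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\begin{document}
\begin{frontmatter}

\title{A short proof of asymptotic normality for the high-dimensional GMANOVA statistic under heteroscedasticity and non-normality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper deals with the null and non-null asymptotic normality of the statistic that Yamada, Himeno, Tillander and Pavlenko proposed for the mean matrix in the GMANOVA model.
We observe that the conditional variance of each martingale increment is by itself close to a constant.
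The textbook proof of Lyapunov's theorem then applies directly, without a martingale limit theorem or a comparison with a Gaussian quadratic form.
The original proof was written for statistics in which every pair of observations has a non-zero weight, and we recover that result under the same assumptions.
The extension to zero weights asserted there is false in general.
Our proof covers zero weights under a condition on the design, which is shown to be necessary when the number of regressors is bounded.
\end{abstract}

\end{frontmatter}

\section{Introduction}

We revisit the limit theorem on which the test of Yamada et al.\ \cite{YHTP} rests.
Suppose that $N=N_1+\cdots+N_g$ independent $p$-dimensional observations come from $g$ groups, and write $\alpha(i)\in\llbracket g\rrbracket=\{1,\ldots,g\}$ for the group of the $i$-th observation.
In the generalized multivariate analysis of variance (GMANOVA) model, the $N\times p$ observation matrix is
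\[
\bs X=\bs A\bs\Theta\bs B'+(\bs\varepsilon_1,\ldots,\bs\varepsilon_N)',
\qquad
\bs\varepsilon_i=\bs\Sigma_{\alpha(i)}^{1/2}\bs z_i .
\]
Here $\bs A:N\times k$ and $\bs B:p\times q$ are known and of full column rank, $\bs\Theta$ is unknown, and $\bs\Sigma_1,\ldots,\bs\Sigma_g$ are positive definite.
The $\bs z_i$ are i.i.d.\ with a distribution $F$ having mean $\bs0$ and covariance matrix $\bs I_p$.
For known $\bs L:\ell\times k$ and $\bs R:r\times q$ of full row rank, the problem is to test
\[
H_0:\bs L\bs\Theta\bs R'=\bs O\quad\text{vs.}\quad H_1:\bs L\bs\Theta\bs R'\ne\bs O .
\]
The statistic of \cite{YHTP} is a weighted sum of inner products of distinct observations, and Theorem 1 of that paper asserts its asymptotic normality under both hypotheses.

Statistics of this type are usually handled by martingale limit theorems; see Bai and Saranadasa \cite{BS} and Chen and Qin \cite{CQ} for two samples, and de Jong \cite{deJong} for general quadratic forms.
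The proof in \cite{YHTP}, which is the only one we know for the present theorem, applies the inequality of Heyde and Brown \cite{HB}.
It requires the variance of the sum of the squared increments.
That sum is split into four parts, whose second moments are controlled by six sums of traces over as many as four indices.

A second approach, which goes back to Rotar' \cite{Rotar}, first replaces the observations by Gaussian ones and then analyzes the resulting quadratic form through its spectrum.
Xu et al.\ \cite{XZW} and Wang and Xu \cite{WX} obtained such approximations for one and two samples, and Lou et al.\ \cite{LZW} for homoscedastic multivariate regression.
Tian et al.\ \cite[Lemma S14]{TLSD} recently used replacement for linear-plus-bilinear forms in scalar variables.
This approach has two stages, and in return it can also describe non-normal limits.

The proof given here has one stage.
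We keep the increments used in \cite{YHTP}, but treat them one at a time.
The conditional variance of an increment is the squared length of a sum of independent high-dimensional vectors, and a single expansion of the square shows that it concentrates.
No covariance between different increments has to be computed, and the same bound supplies the Lyapunov condition.
What remains is the telescoping argument of Lindeberg \cite{Lindeberg}, as adapted to martingales by L\'evy \cite{Levy}; see also Billingsley \cite{Billingsley}.
That argument is classical, and our contribution is the termwise bound that makes it applicable.
The only limit theorem we invoke is the continuity theorem for characteristic functions.

Section \ref{sec:stat} recalls the statistic.
Section \ref{sec:asy} states the theorem and explains a correction that is needed when some weights vanish.
The whole proof is in \ref{app:proof}.
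\ref{app:nec}, which is not used in the proof, shows that the correction is sharp.

Throughout, $\|\cdot\|$ is the Euclidean or operator norm, $\|\cdot\|_F$ is the Frobenius norm, $\odot$ is the Hadamard product, and $\imath=\sqrt{-1}$.
We write $x\asymp y$ when $x/y$ and $y/x$ are bounded.
Limits are taken along a sequence with $g$ fixed and $\min\{N_1,\ldots,N_g,p\}\to\infty$; all other quantities may vary along it.

\section{Testing statistic and its variance}\label{sec:stat}

Let $\bs\Pi_A=\bs A(\bs A'\bs A)^{-1}\bs A'$, $\bs M=\bs I_N-\bs\Pi_A$, and
\begin{align*}
\bP&=\{\bs R(\bs B'\bs B)^{-1}\bs R'\}^{-1/2}\bs R(\bs B'\bs B)^{-1}\bs B',\\
\bs\Pi_H=(h_{ij})&=\bs A(\bs A'\bs A)^{-1}\bs L'\{\bs L(\bs A'\bs A)^{-1}\bs L'\}^{-1}\bs L(\bs A'\bs A)^{-1}\bs A'.
\end{align*}
Note that $\bP\bP'=\bs I_r$. As in \cite{YHTP}, suppose that
\begin{equation}\label{eq:lin}
(\bs M\odot\bs M)\bs d=(h_{11},\ldots,h_{NN})'
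\end{equation}
has a solution $\bs d$, and put $\bs D=\diag(\bs d)$.
The weight matrix, the statistic and its target are
\[
\bs\Omega=(\omega_{ij})=\bs\Pi_H-\bs M\bs D\bs M,\qquad
T=\tr(\bP\bs X'\bs\Omega\bs X\bP'),\qquad
\mathcal Q=\|\bs\Pi_H\bs A\bs\Theta\bs B'\bP'\|_F^2 .
\]
The matrix $\bs\Omega$ is symmetric, has zero diagonal by \eqref{eq:lin}, and satisfies $\bs\Omega\bs A=\bs\Pi_H\bs A\ne\bs O$.
Substituting the model into $T$ therefore gives
\begin{equation}\label{eq:T}
T-\mathcal Q=2\sum_{j<i}\omega_{ij}\bs\varepsilon_i'\bP'\bP\bs\varepsilon_j+2\sum_{i=1}^N\bs m_{(i)}'\bs\varepsilon_i ,
\end{equation}
where $\bs m_{(i)}'$ is the $i$-th row of $\bs\Omega\bs A\bs\Theta\bs B'\bP'\bP$.
Define
\[
\bs\Psi_\alpha=\bP\bs\Sigma_\alpha\bP',\qquad
b_{\alpha\beta}=\tr(\bs\Psi_\alpha\bs\Psi_\beta),\qquad
\mu_i=\bs m_{(i)}'\bs\Sigma_{\alpha(i)}\bs m_{(i)} .
\]
The terms in \eqref{eq:T} are centered and uncorrelated, so $E[T]=\mathcal Q$ and
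\begin{equation}\label{eq:var}
\sigma^2=\Var(T)=4\sum_{j<i}\omega_{ij}^2b_{\alpha(i)\alpha(j)}+4\sum_{i=1}^N\mu_i>0 .
\end{equation}

\section{Asymptotic distribution}\label{sec:asy}

Let $\bs\Omega_{\alpha\beta}$ be the block of $\bs\Omega$ belonging to groups $\alpha$ and $\beta$, let $\mathfrak I=\{(\alpha,\beta):\bs\Omega_{\alpha\beta}\ne\bs O\}$, and put $\bar\omega=\max_{i,j}|\omega_{ij}|$.
The following assumptions are those of \cite{YHTP}.
\begin{enumerate}
\item[A1:] $\rho_N=\bar\omega^2/\min\{\omega_{ij}^2:\omega_{ij}\ne0\}$ is bounded.
\item[A2:] $\max\tr(\bs\Psi_{\alpha_1}\bs\Psi_{\alpha_2}\bs\Psi_{\alpha_3}\bs\Psi_{\alpha_4})\big/\big(\sum_{(\alpha,\beta)\in\mathfrak I}b_{\alpha\beta}\big)^2\to0$, where the maximum is over the quadruples with $(\alpha_s,\alpha_u)\in\mathfrak I$ for all $s\ne u$. An empty maximum is $0$.
\item[A3:] $\sum_i\mu_i^2\big/\big(\sum_i\mu_i\big)^2\to0$, with $0/0=0$.
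\item[D1:] For $\bs z=(z_1,\ldots,z_p)'\sim F$, $\max_sE[z_s^4]$ is bounded.
\item[D2:] $E[z_{s_1}z_{s_2}z_{s_3}z_{s_4}]=0$ if some index occurs exactly once among $s_1,\ldots,s_4$.
\end{enumerate}
The groups are also required there to be balanced, that is, $N_\alpha\asymp N_\beta$.
We express balance in terms of the pairs that actually enter $T$.
Let $n$ and $n_\alpha$ be the numbers of non-zero entries of $\bs\Omega$ and $\bs\Omega_{\alpha\alpha}$, respectively.
Let $N_+$ be the number of non-zero rows of $\bs\Omega$, and let $\mathcal G$ be the set of groups that contain such a row.
\begin{enumerate}
\item[A0:] $N_+/n\to0$, and $\liminf\min_{\alpha\in\mathcal G}n_\alpha/n>0$.
\end{enumerate}

\begin{remark}\label{rem:dense}
The proof in \cite{YHTP} is carried out for the case in which $\omega_{ij}\ne0$ for all $i\ne j$.
Then $N_+=N$, $n=N(N-1)$ and $n_\alpha=N_\alpha(N_\alpha-1)$, so A0 is exactly the assumption $N_\alpha\asymp N_\beta$.
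\end{remark}

\begin{remark}\label{rem:cell}
Balance also implies A0 for $\bs A=\diag(\bs1_{N_1},\ldots,\bs1_{N_g})$ and any $\bs L$.
Indeed, $\bs\Pi_H$ is then constant on blocks, and \eqref{eq:lin} is solved by $d_i=h_{ii}N_{\alpha(i)}/(N_{\alpha(i)}-1)$.
For $i\ne j$, this gives $\omega_{ij}=d_i$ within a group and $\omega_{ij}=h_{ij}$ between groups.
Since $h_{ij}^2\le h_{ii}h_{jj}$, we obtain $n_\alpha=N_\alpha(N_\alpha-1)$ for every $\alpha\in\mathcal G$.
\end{remark}

\begin{remark}
We do not restrict $k$, $\ell$, $q$ or $r$.
The introduction of \cite{YHTP} takes $r$ to be fixed, although its two-sample example has $r=p$.
In fact, A0 and A2 force $r\to\infty$, because $\tr(\bs\Psi_\alpha^4)\ge b_{\alpha\alpha}^2/r$.
\end{remark}

\begin{thm}\label{thm:main}
Suppose that \eqref{eq:lin} has a solution and that $\mathrm{A0}$--$\mathrm{A3}$, $\mathrm{D1}$ and $\mathrm{D2}$ hold. Then
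\[
\frac{T-\mathcal Q}{\sigma}\overset{\mathcal D}{\to}N(0,1).
\]
\end{thm}
\noindent
See \ref{app:proof} for the proof.

\subsection{Designs with zero weights}

It is stated without proof in \cite{YHTP} that $N_\alpha\asymp N_\beta$ remains sufficient when some weights vanish.
This is not so.
Take equal group sizes and
\[
\bs A=(1,1,0,\ldots,0)',\quad \bs L=1,\quad \bs B=\bs R=\bs\Sigma_\alpha=\bs I_p,\quad \bs\Theta=\bs O .
\]
Then $\bs d=\bs A$ solves \eqref{eq:lin}, and the only non-zero weights are $\omega_{12}=\omega_{21}=1$.
We have $\rho_N=1$, the ratio in A2 equals $1/p$, and every $\mu_i$ is zero.
Let $F_*$ be the distribution of $\xi\bs y$, where $\bs y\sim N_p(\bs0,\bs I_p)$ and $\xi$ is independent of $\bs y$ and uniform on $\{0,\sqrt2\}$.
It has mean $\bs0$ and covariance matrix $\bs I_p$, and it satisfies D1 and D2.
For $F=F_*$, however, $T=2\bs z_1'\bs z_2$ equals zero with probability $3/4$, so $T/\sigma$ is not asymptotically normal.

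Some condition on the pattern of zeros is thus unavoidable.
The next result shows that A0 is the right one.

\begin{prop}\label{prop:nec}
Consider a sequence of designs with $k$ bounded and $r\to\infty$, for which \eqref{eq:lin} has a solution and $\mathrm{A1}$ holds.
If $\mathrm{A0}$ fails, then there are $\bs\Sigma_1,\ldots,\bs\Sigma_g$, $\bs\Theta$ and $F$ that satisfy $\mathrm{A2}$, $\mathrm{A3}$, $\mathrm{D1}$ and $\mathrm{D2}$, but for which $(T-\mathcal Q)/\sigma$ does not converge to $N(0,1)$.
\end{prop}

\section{Concluding remarks}

Theorem \ref{thm:main} contains Theorem 1 of \cite{YHTP} in the case proved there (Remark \ref{rem:dense}) and for all cell-means designs (Remark \ref{rem:cell}).
For bounded $k$ and $r\to\infty$, Proposition \ref{prop:nec} shows that it covers every design for which the original statement is true.
We do not claim that A0 is necessary when $k\to\infty$.
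We have not revisited the estimation of the null variance in \cite{YHTP}, or the auxiliary theorem in its appendix that allows a separate covariance matrix for each observation.

\appendix
\section{Derivation of asymptotic distribution}\label{app:proof}

The assumptions on $F$ enter only through the following known inequality (cf.\ \cite[Lemma 3]{YHTP} and \cite[Lemma 1]{WX}), whose proof we include.
Put $\kappa=3\max_sE[z_s^4]$, which is bounded by D1.

\begin{lem}\label{lem:four}
For every matrix $\bs C$ with $p$ columns, $E\|\bs C\bs z\|^4\le\kappa\|\bs C\|_F^4$.
\end{lem}
\begin{proof}
Let $\bs c_s$ be the columns of $\bs C$, and expand $E\|\sum_sz_s\bs c_s\|^4$.
By D2, a term survives only if its four indices form two pairs $s,s$ and $u,u$, possibly with $s=u$.
There are three pairings, and each such term is at most $E[z_s^2z_u^2]\|\bs c_s\|^2\|\bs c_u\|^2\le(\kappa/3)\|\bs c_s\|^2\|\bs c_u\|^2$.
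Sum over $s$ and $u$.
\end{proof}

Let $\bs\Upsilon_\alpha=\bP\bs\Sigma_\alpha^{1/2}$, and define
\[
\bs K_{ij}=\frac{2\omega_{ij}}\sigma\bs\Upsilon_{\alpha(i)}'\bs\Upsilon_{\alpha(j)},\qquad
\bs v_i=\frac2\sigma\bs\Sigma_{\alpha(i)}^{1/2}\bs m_{(i)},\qquad
\bs w_i=\bs v_i+\sum_{j<i}\bs K_{ij}\bs z_j .
\]
By \eqref{eq:T}, $(T-\mathcal Q)/\sigma=\sum_i\bs z_i'\bs w_i$.
Denote the mean and the standard deviation of $\|\bs w_i\|^2$ by $\tau_i$ and $\delta_i$.
Then, using \eqref{eq:var},
\[
\tau_i=\|\bs v_i\|^2+\sum_{j<i}\|\bs K_{ij}\|_F^2,\qquad\sum_{i=1}^N\tau_i=1 .
\]

Fix $t\in\mathbb R$ and put
\[
\phi_i=E\Big[\exp\Big(\imath t\sum_{j\le i}\bs z_j'\bs w_j\Big)\Big]\exp\Big(-\frac{t^2}2\sum_{j>i}\tau_j\Big).
\]
Thus $\phi_0=e^{-t^2/2}$, and $\phi_N$ is the characteristic function of $(T-\mathcal Q)/\sigma$ at $t$.
Given $\bs z_1,\ldots,\bs z_{i-1}$, the variable $\bs z_i'\bs w_i$ has mean $0$ and variance $\|\bs w_i\|^2$.
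By Lemma \ref{lem:four}, its conditional third absolute moment is at most $\kappa^{3/4}\|\bs w_i\|^3$.
Taylor's formula therefore gives
\begin{align*}
|\phi_i-\phi_{i-1}|
&\le E\Big|E\big[e^{\imath t\bs z_i'\bs w_i}\,\big|\,\bs z_1,\ldots,\bs z_{i-1}\big]-e^{-t^2\tau_i/2}\Big|\\
&\le\frac{t^2}2\delta_i+\frac{\kappa^{3/4}|t|^3}6E\|\bs w_i\|^3+\frac{t^4}8\tau_i^2 .
\end{align*}
Here $E\|\bs w_i\|^3\le(E\|\bs w_i\|^4)^{3/4}=(\tau_i^2+\delta_i^2)^{3/4}\le\tau_i^{3/2}+\delta_i^{3/2}$.
Summing over $i$, we see that $\phi_N\to e^{-t^2/2}$, and hence Theorem \ref{thm:main} holds, provided that
\begin{enumerate}
\item[C1:] $\max_i\tau_i\to0$,
\item[C2:] $\sum_i\delta_i\to0$.
\end{enumerate}

Both conditions will follow from the bounds
\begin{equation}\label{eq:size}
\max_{i,j}\|\bs K_{ij}\|_F^2=O(1/n),\qquad\max_{i,j}\|\bs K_{ij}\|^2=o(1/n).
\end{equation}
To see these, let $\bar b=\max_{\alpha\in\mathcal G}b_{\alpha\alpha}$.
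Keep in \eqref{eq:var} only the pairs within a group $\alpha$ that attains $\bar b$.
This gives $\sigma^2\ge2n_\alpha\bar\omega^2\bar b/\rho_N$, so $\bar\omega^2/\sigma^2=O(1/(n\bar b))$ by A0 and A1.
For $\alpha,\beta\in\mathcal G$,
\[
\|\bs\Upsilon_\alpha'\bs\Upsilon_\beta\|_F^2=b_{\alpha\beta}\le\bar b,\qquad
\|\bs\Upsilon_\alpha'\bs\Upsilon_\beta\|^2\le\|\bs\Psi_\alpha\|\|\bs\Psi_\beta\|\le\max_{\gamma\in\mathcal G}\{\tr(\bs\Psi_\gamma^4)\}^{1/2}=o(\bar b).
\]
The last step is A2, since $(\gamma,\gamma)\in\mathfrak I$ eventually by A0 and $\sum_{\mathfrak I}b_{\alpha\beta}\le g^2\bar b$.
This proves \eqref{eq:size}.

\subsection{Proof of $\mathrm{C1}$}

By \eqref{eq:var} and A3, $\|\bs v_i\|^2=4\mu_i/\sigma^2\le\mu_i/\sum_j\mu_j\to0$ uniformly in $i$.
A row of $\bs\Omega$ has at most $N_+$ non-zero entries, so \eqref{eq:size} and A0 give $\sum_j\|\bs K_{ij}\|_F^2=O(N_+/n)\to0$, again uniformly in $i$.

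\subsection{Proof of $\mathrm{C2}$}

Write $\bs w_{ij}=\bs v_i+\sum_{h<j}\bs K_{ih}\bs z_h$ for the partial sums of $\bs w_i$. Then
\[
\|\bs w_i\|^2=\|\bs v_i\|^2+2\sum_{j<i}\bs w_{ij}'\bs K_{ij}\bs z_j+\sum_{j<i}\|\bs K_{ij}\bs z_j\|^2 .
\]
Since $\bs w_{ij}$ depends only on $\bs z_1,\ldots,\bs z_{j-1}$, the terms of the first sum are uncorrelated, with variances $E\|\bs K_{ij}'\bs w_{ij}\|^2\le\|\bs K_{ij}\|^2\tau_i$.
The terms of the second sum are independent, with variances at most $\kappa\|\bs K_{ij}\|_F^4$ by Lemma \ref{lem:four}.
As $\sum_{j<i}\|\bs K_{ij}\|_F^2\le\tau_i$, the triangle inequality for standard deviations yields
\[
\delta_i\le2\Big(\tau_i\sum_{j<i}\|\bs K_{ij}\|^2\Big)^{1/2}+\Big(\kappa\tau_i\max_j\|\bs K_{ij}\|_F^2\Big)^{1/2}.
\]
Only $n$ of the $\bs K_{ij}$ are non-zero, and they lie in $N_+$ rows.
By the Cauchy--Schwarz inequality, $\sum_i\tau_i=1$ and \eqref{eq:size},
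\[
\sum_i\delta_i\le2\Big(\sum_{i,j}\|\bs K_{ij}\|^2\Big)^{1/2}+\Big(\kappa\sum_i\max_j\|\bs K_{ij}\|_F^2\Big)^{1/2}
=o(1)+O\big(\sqrt{N_+/n}\big)\to0 .
\]
This completes the proof of Theorem \ref{thm:main}. \qed

\section{Necessity of the design condition}\label{app:nec}

We prove Proposition \ref{prop:nec} by examining the fourth moment, whose role for quadratic forms is known from de Jong \cite{deJong}.
Take $\bs\Theta=\bs O$, so that $\mathcal Q=0$ and A3 holds.
The choice $\bs\Sigma_\alpha=\bs I_p$ satisfies A2 because $r\to\infty$.
It is therefore enough to construct the example along a subsequence.

Two facts will be used. First,
\[
\bs\Omega+\bs D=\bs\Pi_A(\bs\Pi_H+\bs D-\bs D\bs\Pi_A)+\bs D\bs\Pi_A
\]
has rank at most $2k$.
Second, let $\bs y$ be standard normal and let $\bs G$ be symmetric with zero trace.
Then $\bs y'\bs G\bs y$ is centered, and its cumulant of order $m\ge2$ is $2^{m-1}(m-1)!\tr(\bs G^m)$.
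In particular, its fourth cumulant is at least $48\|\bs G\|^4$.
Since $|\tr(\bs G^m)|\le\|\bs G\|_F^m$, its sixth moment is at most a constant times the cube of its variance.

In the examples below, $T/\sigma$ is such a form, possibly conditionally, with variance at most $4$.
Its sixth moment is thus bounded, and asymptotic normality would imply $E[(T/\sigma)^4]\to3$.
We show that this fails.

\subsection{Case in which $N_+/n$ does not tend to zero}

Pass to a subsequence on which $N_+/n$ is bounded away from zero.
Let row $i$ of $\bs\Omega$ have the largest number, say $\Delta$, of non-zero entries.
The row space of $\bs\Omega+\bs D$ is spanned by at most $2k$ of its rows, each having at most $\Delta+1\le2\Delta$ non-zero entries.
Each non-zero column of $\bs\Omega$ must meet one of these entries.
Hence $N_+\le4k\Delta$.

Take $\bs\Sigma_\alpha=\bs I_p$ and $F=F_*$, so that $\bs z_j=\xi_j\bs y_j$.
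Given the $\xi_j$, the variable $T/\sigma$ is a Gaussian form as above, with variance
\[
V=\sum_{h,j}\xi_h^2\xi_j^2\omega_{hj}^2\big/\|\bs\Omega\|_F^2\le4 .
\]
We have $E[V\mid\xi_i]=1+2(\xi_i^2-1)\sum_j\omega_{ij}^2/\|\bs\Omega\|_F^2$ and $\Var(\xi_i^2)=1$. Consequently,
\[
E[(T/\sigma)^4]-3\ge3\Var(V)\ge3\Big(\frac{2\Delta}{\rho_Nn}\Big)^2\ge3\Big(\frac{N_+}{2k\rho_Nn}\Big)^2,
\]
which is bounded away from zero.

\subsection{Case in which $n_\alpha/n\to0$ for some $\alpha\in\mathcal G$}

If the second part of A0 fails, this case occurs along a subsequence with $\alpha$ fixed.
Let $F$ be normal.
We choose diagonal positive-definite matrices $\bs\Psi_\beta$, and realize them by $\bs\Sigma_\beta=\bP'\bs\Psi_\beta\bP+\bs I_p-\bP'\bP$.
Then $T$ is a sum of $r$ independent Gaussian forms, one for each coordinate of the vectors $\bP\bs\varepsilon_i$.
The first has the matrix $\bs G=(\theta_{\alpha(i)}\theta_{\alpha(j)}\omega_{ij})$, where $\theta_\beta=(\bs\Psi_\beta)_{11}^{1/2}$.

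For a uniformly random set $J\subset\llbracket N\rrbracket$, the submatrix of $\bs G$ with rows in $J$ and columns outside $J$ has expected squared Frobenius norm $\|\bs G\|_F^2/4$.
Its rank is at most $2k$, since it is a rescaled submatrix of $\bs\Omega+\bs D$.
Hence $\|\bs G\|^2\ge\|\bs G\|_F^2/(8k)$, and
\[
E[(T/\sigma)^4]-3\ge48\Big(\frac{\|\bs G\|_F^2}{8k\sigma^2}\Big)^2 .
\]
It remains to satisfy A2 with $\sigma^2=O(\|\bs G\|_F^2)$.
On a further subsequence, one of the following holds throughout.

(i) $n_\alpha>0$. Put $\lambda=n/n_\alpha\to\infty$ and, for $\beta\ne\alpha$,
\[
\bs\Psi_\alpha=\diag\Big(1,\sqrt{\tfrac{\lambda}{r-1}}\,\bs I_{r-1}\Big),\qquad
\bs\Psi_\beta=\diag\Big(1,\tfrac1{\sqrt{\lambda(r-1)}}\,\bs I_{r-1}\Big).
\]
Then $b_{\alpha\alpha}=1+\lambda$, and every other $b_{\beta\gamma}$ is at most $2$.
The ratio in A2 is at most $\{1+\lambda^2/(r-1)\}/\lambda^2\to0$.
Moreover, $\bs G=\bs\Omega$ and $\sigma^2\le2\bar\omega^2(2n+\lambda n_\alpha)\le6\rho_N\|\bs G\|_F^2$.

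(ii) $n_\alpha=0$. Put $\bs\Psi=\diag(1,r^{-1}\bs I_{r-1})$, $\bs\Psi_\alpha=N\bs\Psi$, and $\bs\Psi_\beta=\bs\Psi$ for $\beta\ne\alpha$.
Since $(\alpha,\alpha)\notin\mathfrak I$, a quadruple in A2 contains $\alpha$ at most once, so the numerator there is at most $2N$.
Since $\alpha\in\mathcal G$, the denominator is at least $N^2$, and A2 holds.
Finally, $\sigma^2=2\tr(\bs\Psi^2)\|\bs G\|_F^2\le4\|\bs G\|_F^2$. \qed

\begin{thebibliography}{99}

\bibitem{BS}
Z.~Bai and H.~Saranadasa.
Effect of high dimension: by an example of a two sample problem.
{\em Statist. Sinica}, 6:311--329, 1996.

\bibitem{Billingsley}
P.~Billingsley.
The Lindeberg--L\'evy theorem for martingales.
{\em Proc. Amer. Math. Soc.}, 12:788--792, 1961.

\bibitem{CQ}
S.~X. Chen and Y.-L. Qin.
A two-sample test for high-dimensional data with applications to gene-set testing.
{\em Ann. Statist.}, 38:808--835, 2010.

\bibitem{deJong}
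P.~de~Jong.
A central limit theorem for generalized quadratic forms.
{\em Probab. Theory Related Fields}, 75:261--277, 1987.

\bibitem{HB}
C.~C. Heyde and B.~M. Brown.
On the departure from normality of a certain class of martingales.
{\em Ann. Math. Statist.}, 41:2161--2165, 1970.

\bibitem{Levy}
P.~L\'evy.
{\em Th\'eorie de l'addition des variables al\'eatoires}.
Gauthier-Villars, Paris, 1937.

\bibitem{Lindeberg}
J.~W. Lindeberg.
Eine neue Herleitung des Exponentialgesetzes in der Wahrscheinlichkeitsrechnung.
{\em Math. Z.}, 15:211--225, 1922.

\bibitem{LZW}
Z.~Lou, X.~Zhang, and W.~B. Wu.
High dimensional analysis of variance in multivariate linear regression.
arXiv:2301.04209, 2023.

\bibitem{Rotar}
V.~I. Rotar'.
Limit theorems for polylinear forms.
{\em J. Multivariate Anal.}, 9:511--530, 1979.

\bibitem{TLSD}
P.~Tian, J.~Liu, L.~Shi, and P.~Ding.
Causal inference in two-sided randomization designs: factorial regression, two-way clustering, and covariate adjustment.
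arXiv:2609.22761, 2026.

\bibitem{WX}
R.~Wang and W.~Xu.
An approximate randomization test for high-dimensional two-sample Behrens--Fisher problem under arbitrary covariances.
arXiv:2108.01860, 2021.

\bibitem{XZW}
M.~Xu, D.~Zhang, and W.~B. Wu.
$L^2$ asymptotics for high-dimensional data.
arXiv:1405.7244, 2014.

\bibitem{YHTP}
T.~Yamada, T.~Himeno, A.~Tillander, and T.~Pavlenko.
Test for mean matrix in GMANOVA model under heteroscedasticity and non-normality for high-dimensional data.
arXiv:2008.04692, 2020.

\end{thebibliography}

\end{document}
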